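# Persistence of Time Varying Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model is often fitted to data that it does not describe exactly, and whose distribution drifts. The fit is persistent if it predicts nearly as well as the best Gaussian distribution with the same graph. We ask how the required sample size depends on the graph, assuming only that the true covariance is smooth in time. For every graph we find the minimax rate of its hardest subgraph, which is determined by the sizes of the blocks that are not outerplanar. For a class that includes all series-parallel graphs, we find the rate of each member. With $p$ variables and one derivative in time, a cycle needs $p^{3/2}$ observations and the complete graph needs $p^{5/2}$, but a cycle with one extra vertex needs $p^3$.

## 1 Introduction

Let $Z^t\sim N(0,\Sigma(t))$ be independent vectors in $\mathbb R^p$, observed at $t=0,1/n,\dots,1$, and let $G$ be a graph on the $p$ coordinates. To fit $G$ at time $t_0$ is to choose an inverse covariance matrix with zeros at the missing edges [Dem72]. The matrix $\Sigma(t_0)^{-1}$ need not have these zeros. A reasonable goal is then *persistence* [GR04]: the predictive risk of the fit should approach the smallest risk in the model.

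Zhou, Lafferty and Wasserman [ZLW08] prove that a kernel smoothed likelihood estimator is persistent over $\ell_1$ balls of inverse covariances, of radius $o(n^{1/3}/\sqrt{\log n})$. They need no eigenvalue conditions and no sparsity of the truth. The ball serves as a convex substitute for a sparse graph. It is natural to ask what happens for the graph itself, and whether a sparse graph is easier to follow over time than a dense one.

Earlier results suggest that one should count edges. For iid data from a correct model, the minimax total variation risk is governed by the number of parameters [DMR20]. Minimax rates for smoothly varying graphs are known when the true inverse is sparse and suitably bounded [LKL18]. Under misspecification, iid excess risk is controlled by Takeuchi's effective number of parameters [Tak76, OB21], which depends on the unknown distribution. Misspecification is known to be costly when a tree has to be selected [BGPV21], but here the graph is given.

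In this paper we show that the rate depends on how the cycles of $G$ overlap. We prove (i) the minimax rate for each graph in a class containing all series-parallel graphs, (ii) the minimax rate for the hardest subgraph of an arbitrary graph, and (iii) that under drift a graph with $p+1$ edges can be polynomially harder than the complete graph, which cannot happen for iid data. The smoothed likelihood estimator attains all these rates, with no logarithmic loss.

## 2 The Model and Method

Fix an integer $\beta\ge1$ and a time $t_0\in[0,1]$. Our one assumption is unaffected by linear changes of variables.

**A1.** The path $\Sigma(t)\succ0$ is $\beta$ times continuously differentiable, and $-\Sigma(t)\preceq\Sigma^{(k)}(t)\preceq\Sigma(t)$ for $1\le k\le\beta$.

Let $\mathcal L_G$ be the space of symmetric matrices that vanish at the missing edges of $G$. Define
$$R_\Sigma(\Theta)=\operatorname{tr}(\Theta\Sigma)-\log|\Theta|,\qquad \phi(\Sigma)=\min\{R_\Sigma(\Theta):\Theta\in\mathcal L_G,\ \Theta\succ0\}.$$
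Write $\Theta_*(\Sigma)$ for the minimizer and $\Sigma_*$ for its inverse. We use the estimator
$$\hat\Theta=\Theta_*(\hat S),\qquad \hat S=\sum_t w_tZ^t(Z^t)^T,\tag{1}$$
with $\hat\Theta=I$ if $\hat S\not\succ0$. The $w_t$ are local polynomial weights of degree $\beta-1$, with a boxcar kernel and bandwidth $h$. When $nh\ge C$, they vanish for $|t-t_0|>h$, satisfy $|w_t|\le C/(nh)$, and reproduce at $t_0$ every polynomial of degree less than $\beta$ [Tsy09, §1.6].

### 2.1 Notation

Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\beta$. Put $r_n=n^{-2\beta/(2\beta+1)}$. We write $|W|$, $\|W\|_2$ and $\|W\|_F$ for the determinant, operator norm and Frobenius norm. We identify symmetric matrices with quadratic forms.

A *block* is a maximal connected subgraph with no cut vertex. An *atom* is a maximal connected induced subgraph with no separating clique. The atoms can be ordered so that each meets the union of its predecessors in a clique [Lei93]. A graph is *chordless* if none of its cycles has a chord. A 2-connected graph is chordless if and only if deleting any edge destroys 2-connectivity [Dir67, Plu68].

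## 3 Risk Consistency

The excess risk of $\Theta$ is $\mathcal E_\Sigma(\Theta)=R_\Sigma(\Theta)-\phi(\Sigma)$. Let
$$M_n(G)=\inf_{\tilde\Theta}\ \sup_{\Sigma(\cdot)}\ \mathbf E\min\{1,\mathcal E_{\Sigma(t_0)}(\tilde\Theta)\}.$$
The infimum is over estimators with positive definite values in $\mathcal L_G$, and the supremum is over paths satisfying A1. Define $M_n^{\rm iid}(G)$ in the same way with constant paths. A sequence $G_n$ admits a uniformly persistent estimator exactly when $M_n(G_n)\to0$.

**Theorem 1.** *Suppose that every atom of $G$ is chordless. Let $d(G)=p+\sum q_i^2$, where the $q_i$ are the numbers of vertices of the atoms that are not cycles. Then*
$$M_n(G)\asymp\min\{1,d(G)\,r_n\},\qquad M_n^{\rm iid}(G)\asymp\min\{1,d(G)/n\}.$$

The hypothesis holds for every series-parallel graph, that is, every graph with no $K_4$ minor. Indeed, the ends of a chord cannot separate an atom, so a further path joins the two arcs and produces such a minor. It also holds for any graph once all its edges are subdivided.

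When edges come and go inside a fixed graph $G$, one wants a guarantee for every subgraph. Here no hypothesis is needed.

**Theorem 2.** *Let $G$ be any graph. Let $d^*(G)=p+\sum q_i^2$, where the $q_i$ are the numbers of vertices of the blocks that are not outerplanar. Then, with $H$ ranging over spanning subgraphs,*
$$\max_{H\subseteq G}M_n(H)\asymp\min\{1,d^*(G)\,r_n\},\qquad \max_{H\subseteq G}M_n^{\rm iid}(H)\asymp\min\{1,d^*(G)/n\}.$$

**Theorem 3.** *The complete graph satisfies $M_n(K_p)\asymp\min\{1,p^{2-1/(2\beta+1)}r_n\}$. Every graph on $p$ vertices satisfies $M_n^{\rm iid}(G)\le CM_n^{\rm iid}(K_p)$.*

The proofs are completed in Section 7. In the following cases, persistence is possible exactly when $n$ grows faster than the entry shown.

| Graph | iid | $\beta$ derivatives |
|---|---|---|
| Tree, cycle, or any outerplanar graph | $p$ | $p^{1+1/(2\beta)}$ |
| Complete graph | $p^2$ | $p^{2+1/(2\beta)}$ |
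| Cycle plus a vertex joined to nonadjacent $a,b$ | $p^2$ | $p^{2+1/\beta}$ |

**Remark 4.** Adding the edge $ab$ moves the last graph to the first row, because its atoms become cycles. The lower bounds concern estimators that respect $G$. One that may use extra edges can do much better.

## 4 Bounds for a General Graph

A *model* is a linear space $\mathcal L$ of quadratic forms in $p$ variables that contains a positive definite form. Define $\phi$, $\Theta_*$ and $\Sigma_*$ as before. Then $\Theta_*$ is the unique positive definite element of $\mathcal L$ with
$$\operatorname{tr}(A\Sigma_*)=\operatorname{tr}(A\Sigma)\quad\text{for all }A\in\mathcal L.\tag{2}$$
In particular $\operatorname{tr}(\Theta_*\Sigma)=p$, so that $\Sigma\preceq p\Sigma_*$ and $\phi=p+\log|\Sigma_*|$.

Let $\{A_i\}$ be a basis of $\mathcal L$, orthonormal for $\operatorname{tr}(A\Sigma_*A'\Sigma_*)$. We have $\nabla\phi=\Theta_*$, and differentiating (2) gives $d\Theta_*[B]=-\sum_i\operatorname{tr}(A_iB)A_i$. Define
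$$\|B\|_\Sigma^2=-\nabla^2\phi(\Sigma)[B,B]=\sum_i\operatorname{tr}(A_iB)^2=\sup_{0\ne A\in\mathcal L}\frac{\operatorname{tr}(AB)^2}{\operatorname{tr}(A\Sigma_*A\Sigma_*)}.\tag{3}$$
Note that $\|B\|_\Sigma\le\|\Theta_*^{1/2}B\Theta_*^{1/2}\|_F$. Takeuchi's effective number of parameters is
$$T(\Sigma)=\sum_i\operatorname{tr}(A_i\Sigma A_i\Sigma)=\tfrac12\mathbf E\|ZZ^T-\Sigma\|_\Sigma^2=\sum_j\|\Sigma^{1/2}U_j\Sigma^{1/2}\|_\Sigma^2,\tag{4}$$
where $Z\sim N(0,\Sigma)$ and $\{U_j\}$ is a Frobenius orthonormal basis of the symmetric matrices. In particular $T(\Sigma_*)=\dim\mathcal L$. Taking suprema over all $\Sigma\succ0$ as well, put
$$\tau=\sup T(\Sigma),\qquad \gamma=\sup_{\pm B\preceq\Sigma}\|B\|_\Sigma^2,\qquad \kappa=\sup_{\sum x_jx_j^T\preceq\Sigma}\ \sum_j\|x_jx_j^T\|_\Sigma^2 .$$
These are invariant under linear changes of variables. The matrices $U_j=\Sigma^{-1/2}x_jx_j^T\Sigma^{-1/2}$ arising in $\kappa$ satisfy
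$$\Big\|\sum c_jU_j\Big\|_F^2\le\sum c_j^2,\tag{5}$$
since their Gram matrix has nonnegative entries and row sums at most one.

**Lemma 5.** *For every graph, $p\le\kappa\le\tau\le p^2$ and $p\le\gamma\le p^2$. For $K_p$, $\tau=p(p+1)/2$ and $\gamma=p$. Both $\tau$ and $\gamma$ are subadditive when two graphs are glued along a possibly empty clique.*

*Proof.* The lower bounds follow by taking $\Sigma=B=I$ and $x_j=e_j$. Also $\kappa\le\tau$ by (4) and (5). With $W=\Theta_*^{1/2}\Sigma\Theta_*^{1/2}$ we have $2T\le(\operatorname{tr}W)^2+\operatorname{tr}W^2\le2p^2$.

A unit $A$ in (3) satisfies $\pm A\preceq\Theta_*$. If $\pm B\preceq\Sigma$, then
$$0\le\operatorname{tr}(\Theta_*+A)(\Sigma-B)+\operatorname{tr}(\Theta_*-A)(\Sigma+B)=2p-2\operatorname{tr}(AB),$$
so $\gamma\le p^2$. For $K_p$ we have $\Sigma_*=\Sigma$, which gives the stated values.

If $G_1$ and $G_2$ meet in a clique $K$, join their fitted laws so that they are conditionally independent given $Z_K$. The result satisfies (2) for the union. Hence $\phi_G=\phi_{G_1}+\phi_{G_2}-\phi_K$, and we differentiate twice. $\square$

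**Theorem 6.** *For every graph, the estimator (1) satisfies*
$$\mathbf E\min\{1,\mathcal E_{\Sigma(t_0)}(\hat\Theta)\}\le C\Big(\frac{\tau}{nh}+\gamma h^{2\beta}\Big).\tag{6}$$
*Conversely, $M_n(G)\ge c\min\{1,(\kappa+\tau p^{-1/(2\beta+1)})r_n\}$. Moreover $M_n^{\rm iid}(G)\asymp\min\{1,\tau/n\}$.*

The proof uses the distance $\delta(\Theta,\Theta')=\|\log(\Theta^{-1/2}\Theta'\Theta^{-1/2})\|_F$. This is the geodesic distance for the line element $\|\Theta^{-1/2}d\Theta\,\Theta^{-1/2}\|_F$. It is invariant under inversion, and its geodesics are weighted geometric means [Bha07]. By (3), the speed of $\Theta_*(\Sigma)$ along a curve is $\|d\Sigma\|_\Sigma$. By (2), $\mathcal E_\Sigma(\Theta)=\sum(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma_*\Theta$. Hence
$$\min\{1,\mathcal E_\Sigma(\Theta)\}\asymp\min\{1,\delta^2(\Theta,\Theta_*(\Sigma))\}.\tag{7}$$

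### 4.1 Proof of the Upper Bounds

We may assume that $\tau/(nh)+\gamma h^{2\beta}\le c$, so that $nh\ge Cp$ and $h$ is small. Change variables so that $\Sigma(t_0)=I$. Then $\Sigma(t)\preceq eI$ by A1, and Taylor's formula gives $\|\mathbf E\hat S-I\|_2\le Ch^\beta\le1/2$. Integrating the speed along a segment,
$$\delta(\Theta_*(\mathbf E\hat S),\Theta_*(I))\le C\sqrt\gamma\,h^\beta.\tag{8}$$

Write $Z^t=X_t(1)$ for independent Brownian motions $X_t(v)$ with covariances $v\Sigma(t)$. Then
$$S_v=\sum_tw_t\big(X_t(v)X_t(v)^T+(1-v)\Sigma(t)\big)$$
is a martingale running from $\mathbf E\hat S$ to $\hat S$. Define $S'_v$ in the same way, with weights $1/(nh)$ on the window. Let $\zeta$ be the first time at which $\|S_v-S_0\|_2$ or $\|S'_v-S'_0\|_2$ reaches $1/4$, capped at one. Bernstein's inequality on a net of the sphere bounds the second moments of these norms at $v=1$ by $Cp/(nh)$. By Doob's inequality, $\mathbf P(\zeta<1)\le Cp/(nh)$.

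Before $\zeta$ we have $\Sigma(t)\preceq CS_v$ and $\sum w_t^2X_tX_t^T\preceq CS_v/(nh)$. With the $A_i$ taken at $S_v$, Itô's formula gives
$$\mathbf E[\phi(S_0)-\phi(S_\zeta)]=2\,\mathbf E\int_0^\zeta\sum_{i,t}w_t^2X_t^TA_i\Sigma(t)A_iX_t\,dv\le\frac{C\tau}{nh}.$$
The left side equals $\mathbf E\,\mathcal E_{S_\zeta}(\Theta_*(S_0))$, because $\mathbf ES_\zeta=S_0$. Now (7), (8) and the triangle inequality prove (6). For constant paths, use equal weights on all observations. There is then no bias. $\square$

### 4.2 Proof of the Lower Bounds

The first lemma is a self-concordance estimate of the kind used in [OB21].

**Lemma 7.** *Suppose $\Sigma+B,\Sigma+B'\succ0$ and $\|B\|_\Sigma,\|B'\|_\Sigma\le1/3$. Let $\Theta=\Theta_*(\Sigma+B)$ and $\Theta'=\Theta_*(\Sigma+B')$. Then $\Theta\preceq\frac32\Theta_*(\Sigma)$ and $\|B-B'\|_\Sigma\le2\delta(\Theta,\Theta')$.*

*Proof.* Change variables so that $\Theta_*(\Sigma)=I$, and let $P$ be the orthogonal projection on $\mathcal L$. Then $\|B\|_\Sigma=\|PB\|_F$ and $P(\Theta^{-1}-I)=PB$. Pair this identity with $I-\Theta$. For $x=\|\Theta-I\|_F$ we get $x^2/(1+x)\le x/3$, so $x\le1/2$.

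Thus $\Theta^{-1}$, $\Theta'^{-1}$ and the geodesic between them are all $\preceq2I$. It follows that $\|B-B'\|_\Sigma\le\|\Theta^{-1}-\Theta'^{-1}\|_F\le2\delta(\Theta,\Theta')$. $\square$

**Lemma 8.** *Let $U_j$ satisfy (5), and put $B_j=\Sigma^{1/2}U_j\Sigma^{1/2}$ and $s=\sum\|B_j\|_\Sigma^2$. Let $\omega_j$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and put $U_\omega=\sum\omega_jU_j$. Suppose that $b\ge1$ and $\mathbf P(\|U_\omega\|_2>b)\le\eta_0$, a small absolute constant. Then*
$$M_n\ge c\min\{1,\ s/b^2,\ s\,r_nb^{-2/(2\beta+1)}\},\qquad M_n^{\rm iid}\ge c\min\{1,\ s/b^2,\ s/n\}.$$

*Proof.* Let $\chi$ be smooth, equal to the identity on $[-b,b]$, with $|\chi|\le2b$ and $|\chi'|\le1$. Applied to symmetric matrices, it is 1-Lipschitz in Frobenius norm. Let $k$ be a smooth bump on $[-1,1]$ with $0\le k\le k(0)=1$. Put
$$\Sigma_\omega(t)=\Sigma^{1/2}\big(I+\epsilon\,k((t-t_0)/h)\,\chi(U_\omega)\big)\Sigma^{1/2},$$
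where $h^\beta=C\epsilon b$ and $\epsilon^2=c\min\{1/s,\ 1/b^2,\ r_nb^{-2/(2\beta+1)}\}$. Choose $C$ large and then $c$ small. Then $h\le1$, A1 holds, and the Fisher information for $\omega$ is at most $2\epsilon^2(2nh+1)I\preceq I$.

The van Trees inequality [GL95] now bounds the expected posterior covariance of $\omega$ below by $I/(1+\pi^2)$. Let $\omega'$ be a fresh draw from the posterior, and put $B_\omega=\sum\omega_jB_j$ and $V=\|B_\omega-B_{\omega'}\|_\Sigma^2$. Then $\mathbf EV\ge2s/(1+\pi^2)$ and $\mathbf EV^2\le48s^2$. By the Paley–Zygmund inequality, $\mathbf P(V\ge s/11)\ge c_1$ for an absolute constant $c_1>0$.

Take $\eta_0=c_1/8$. Outside an event of probability $c_1/2$, both draws satisfy $\|U_\omega\|_2\le b$ and $\|B_\omega\|_\Sigma^2\le8s/c_1$. By Lemma 7, the two oracles at time $t_0$ are therefore at distance at least $c\epsilon\sqrt s$ with probability at least $c_1/2$. Any estimate is then at least half this distance from one of them. The two draws have the same joint law with the data, so (7) gives the result.

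For iid data, replace $k$ by $1$ and $r_nb^{-2/(2\beta+1)}$ by $1/n$. $\square$

For the system defining $\kappa$ we may take $b=1$. For an orthonormal basis we have $s=T(\Sigma)$, and Hoeffding's inequality on a net allows $b=C\sqrt p$. Since $\tau\ge\kappa\ge p$, Theorem 6 follows.

## 5 Sensitivity of Chordless Graphs

In this section we prove the following result.

**Theorem 9.** *If every atom of $G$ is chordless, then $\kappa(G)\ge c\,d(G)$.*

For connected $G$, let $\mathcal L_G^0$ be the model on $\mathbb R^V$ modulo constants spanned by the forms $(Y_i-Y_j)^2$, for edges $ij$. A covariance on this space is a configuration of points with squared distances $\operatorname{Var}(Y_i-Y_j)$. It is nonsingular when the points are affinely independent. Write $\kappa^0(G)$ for the value of $\kappa$ in this model, and put
$$\mu(G)=\sup\{\|xx^T\|_\Sigma:xx^T\preceq\Sigma\},$$
also in this model.

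**Lemma 10.** *We have $\kappa(G)\ge\kappa^0(G)\ge\mu(G)^2$. The number $\mu$ does not increase when we contract an edge, or delete a vertex that is not a cut vertex.*

*Proof.* Suppose that, after changes of variables to $(Y,N)$ with $N$ scalar, a model converges to $\mathcal L'\oplus\mathbb RN^2\oplus N\mathcal W$. Here $\mathcal L'$ is a model in $Y$ and $\mathcal W$ is a space of linear forms in $Y$. Take $N$ standard normal and independent of $Y$. By (2), the fitted form in the limit is $\Theta'_*+N^2$. By (3), the limiting seminorm dominates that of $\mathcal L'$. The seminorm is continuous in the model, by the implicit function theorem. So both suprema for the original model are at least those for $\mathcal L'$.

We apply this three times, with $\eta\to0$.

- For $\mathcal L'=\mathcal L_G^0$, put $Z_i=Y_i+N/\eta$ with $Y_u=0$. Use the edge forms, $\eta^2Z_u^2$, and the forms $\eta(Z_i^2-Z_u^2)$.
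- To contract $uv$, put $Y_v=Y_u+\eta N$. Divide $(Y_v-Y_u)^2$ by $\eta^2$. For each common neighbor $w$, replace $(Y_v-Y_w)^2$ by $[(Y_v-Y_w)^2-(Y_u-Y_w)^2]/\eta$.
- To delete $v$, put $Y_v=Y_u+N/\eta$ for a neighbor $u$. Use $\eta^2(Y_v-Y_u)^2$, and $\eta[(Y_v-Y_w)^2-(Y_v-Y_u)^2]$ for the other neighbors $w$.

In each case the basis has linearly independent limits of the required form. $\square$

Call $H$ a *network* with terminals $a,b$ if $a$ and $b$ are nonadjacent, $H+ab$ is 2-connected, and no edge of $H$ is a chord in $H+ab$. Put $D=Y_b-Y_a$. The next lemma chooses edge lengths for which the network is loose, but collapses onto a line when its terminals are pulled apart. The certificate is a positive semidefinite stress, as in rigidity theory [Con82, BDG24].

**Lemma 11.** *For every network there exist*

1. *an injective $g:V\to\mathbb R$ with $g_b-g_a=1$;*
2. *a nonsingular covariance $X$ with $\operatorname{Var}(Y_i-Y_j)=(g_i-g_j)^2$ on the edges of $H$;*
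3. *a form $\Omega\succeq0$ in $\mathcal L_{H+ab}^0$ with kernel $\mathbb Rg$ and a negative coefficient of $D^2$.*

*Proof.* We use two facts about polygons. First, suppose one side has length $\sum l_j$, where the $l_j>0$ are the lengths of the other sides. If $y_j$ are the increments along those sides, then
$$\Pi=\sum y_j^2/l_j-\Big(\sum y_j\Big)^2\Big/\sum l_j$$
is nonnegative and vanishes only for $y\propto l$. Second, suppose every side is shorter than the sum of the others. Then the polygon can be realized with affinely independent vertices: triangulate a strictly convex realization and fold each triangle into a new dimension.

Take an ear decomposition of $H+ab$ that starts with a cycle through $ab$. Since no edge of $H$ is a chord, every ear has an interior vertex, and its ends are nonadjacent in $H$. On the initial path, take $g$ increasing, independent increments, and $\Omega=\Pi$.

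Now add an ear with ends $u,v$. Let $l=|g_u-g_v|$, and let $l'$ be the distance from $u$ to $v$ under $X$. Perturbing this one distance, we may assume $l'\ne l$.

- If $l'<l$, let $g$ run monotonically along the ear.
- If $l'>l$, let the first step overshoot $g_v$, and let the others return monotonically.

In either case keep $g$ injective. Replace $X$ by $(1-\eta)gg^T+\eta X$ for small $\eta$, so that $l'$ is close to $l$. The ear and a side of length $l'$ then satisfy the strict polygon inequalities. Gluing a nondegenerate realization along $uv$ extends $X$.

Under $g$, the ear and $uv$ form a flat polygon. Let $\Pi$ be its form. Along a path $u=i_0,\dots,i_r=v$ in the old network, put
$$\Psi=\sum_j\frac{(Y_{i_j}-Y_{i_{j-1}})^2}{g_{i_j}-g_{i_{j-1}}}-\frac{(Y_v-Y_u)^2}{g_v-g_u}.$$
This has $g$ in its kernel. Choose $\lambda$ so that $(Y_v-Y_u)^2$ cancels in $\Pi+\lambda\Psi$. For small $\eta$, the form $\Omega+\eta\lambda\Psi$ is nonnegative with kernel $\mathbb Rg$ on the old variables. Hence $\Omega+\eta(\Pi+\lambda\Psi)$ has property 3. $\square$

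Let $H^+$ be $H$ with two new vertices $c_1,c_2$, each joined to $a$ and $b$.

**Lemma 12.** *If the network $H$ has $m$ vertices besides $a,b$, then $\mu(H^+)\ge m/12$.*

*Proof.* Fix the edge variances of Lemma 11, and let $x=\operatorname{Var}D$. Every covariance with these values gives $\Omega$ the expectation $\lambda(1-x)$, for a fixed $\lambda>0$. Mixing $X$ with $gg^T$ shows that all $x<1$ close to $1$ occur nonsingularly.

Let $\Theta_x$ be the fitted form in $\mathcal L_{H+ab}^0$, and let $f(x)$ be the value of $\phi$. The coefficient of $D^2$ in $\Theta_x$ is $f'(x)$. Since $\Omega$ has rank $m$ and the covariances are bounded, Hadamard's inequality shows that $f(x)-m\log(1-x)$ is bounded above as $x\uparrow1$. Hence there is $x\in(1/2,1)$ with
$$w:=-\frac{f'(x)}4\ge\frac{m}{8(1-x)}.$$

Put $U_i=Y_{c_i}-Y_a-2D$. The increments on the two edges at $c_i$ are $D+U_i$ and $2D+U_i$, and
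$$U_i^2-2D^2=2(D+U_i)^2-(2D+U_i)^2.$$
So $\mathcal L_{H^+}^0$ contains both $A=U_1^2-U_2^2$ and $\Theta=\Theta_x+w(U_1^2+U_2^2)$. Under $\Theta^{-1}$, the $U_i$ have variance $1/w$ and are independent of each other and of $Y_H$.

Let $\epsilon=(1-x)/2$, and define $\Sigma$ as follows. Give $Y_H$ the covariance $\Theta_{x+\epsilon}^{-1}$. Let $(U_1,U_2)$ depend on $Y_H$ only through $D$, with
$$\operatorname{Var}U_i=1/w+2\epsilon,\qquad \operatorname{Cov}(D,U_i)=-3\epsilon/2,\qquad \operatorname{Cov}(U_1,U_2)=0.$$
This is positive definite because $5\epsilon\le4x$. Relative to $\Theta^{-1}$, the variance of $kD+U_i$ has changed by $(k^2-3k+2)\epsilon$, which is zero for $k=1,2$. Thus $\Theta_*(\Sigma)=\Theta$, by (2).

Take $z=\operatorname{Cov}(Y,U_1)/(\operatorname{Var}U_1)^{1/2}$. Then $zz^T\preceq\Sigma$ and $A(z)=\operatorname{Var}U_1\ge2\epsilon$. Also $\operatorname{tr}(A\Sigma_*A\Sigma_*)=2/w^2$. By (3), $\|zz^T\|_\Sigma\ge\sqrt2\,\epsilon w\ge m/12$. $\square$

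**Lemma 13.** *If $G$ is 2-connected, chordless and not a cycle, and has $q$ vertices, then $\mu(G)\ge(q-2)/36$.*

*Proof.* Following Tutte's argument for peripheral cycles [Tut63], choose a cycle $\Gamma$ and a component $W$ of $G-V(\Gamma)$ with $|W|$ as large as possible. Each component has at least two neighbors on $\Gamma$. No two of its neighbors are adjacent, since their edge would be a chord.

Suppose another component has neighbors $a,y$, and $W$ has a neighbor $u\notin\{a,y\}$. Rerouting $\Gamma$ through the other component, so as to avoid $u$, would enlarge $W$. Hence there are nonadjacent $a,y\in\Gamma$ that are neighbors of every component. The two neighbors $c_1,c_2$ of $a$ on $\Gamma$ then have degree two.

Contract the path $\Gamma-\{a,c_1,c_2\}$ to a vertex $b$. The result has the form $H^+$, and we check that $H$ is a network. The terminals are nonadjacent. The graph $H+ab$ is 2-connected, since $G$ is and every component meets both terminals.

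Let $e$ be an edge of $H$, with a preimage $e'$ in $G$. Then $G-e'$ has a cut vertex, which cuts off a set disjoint from $\Gamma$. Its image cuts off the same set in $H+ab-e$. So $e$ is not a chord. Thus $H$ is a network with $m=q-|\Gamma|$.

Alternatively, add to $\Gamma$ a path from $a$ to $y$ through $W$. This subgraph is 2-connected, and hence induced. Keep the longer arc of $\Gamma$, and contract the other two paths to length two. This gives a graph $H^+$ with $m\ge(|\Gamma|-2)/2$.

One of the two values of $m$ is at least $(q-2)/3$. Apply Lemmas 10 and 12. $\square$

**Lemma 14.** *Suppose connected graphs $G_1,G_2$ are glued along a vertex or an edge, and $G_2$ has $q$ vertices. Then*
$$\kappa^0(G_1\cup G_2)\ge\kappa^0(G_1)+\tfrac1{16}\big(\mu(G_2)-2\sqrt q-1\big)_+^2.$$

*Proof.* Let $y$ be the increment on the shared edge. On $G_2$, take $xx^T\preceq\Sigma$. Let $x'$ be the conditional mean of $Y$ given $y=y(x)$, under $\Sigma_*$. Then $x'x'^T\preceq\Sigma_*$ and $x^T\Theta_*x\le q$. So $z=(x-x')/2$ satisfies
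$$y(z)=0,\qquad zz^T\preceq\Sigma_2:=\tfrac12(\Sigma+\Sigma_*),\qquad 4\|zz^T\|_{\Sigma_2}\ge\|xx^T\|_\Sigma-2\sqrt q-1.$$
We used that $\Sigma_2$ and $\Sigma$ have the same fit.

On $G_1$, take $\sum x_jx_j^T\preceq\Sigma_1$. Rescale $\Sigma_2$ and $z$ so that the variances of $y$ agree, and join the two laws conditionally independently given $y$. By (2), the fitted law is the corresponding join of the two fitted laws. By (3), its seminorm dominates each of the two seminorms.

Extend each $x_j$ by regression, and extend $z$ by a constant on $G_1$. Since $y(z)=0$, we have $zz^T\preceq\operatorname{Cov}(Y\mid Y_{G_1})$. So $\sum x_jx_j^T+zz^T$ is dominated by the joint covariance, which proves the bound. For a shared vertex, omit $y$ and take $x'=0$. $\square$

*Proof of Theorem 9.* Block diagonal covariances show that $\kappa$ is superadditive over components, so let $G$ be connected. A chordless atom that contains a triangle is that triangle. Hence the atoms are glued along vertices and edges, and their sizes sum to at most $3p$.

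By Lemmas 10, 13 and 14, each atom with $q\ge C$ vertices that is not a cycle contributes at least $cq^2$ to $\kappa$. The remaining terms of $d(G)$ total $O(p)$, and $\kappa\ge p$. $\square$

## 6 Stability of the Cycle

A long cycle can also be pulled flat, but this does not make it sensitive.

**Theorem 15.** *The cycle on $p$ vertices has $\tau\le Cp$ and $\gamma\le Cp$.*

The notation of this section is local. Let $p\ge4$. Since $T$ is continuous and unchanged by rescaling the variables, we may take $\Sigma$ to be a correlation matrix outside a null set. Write $\operatorname{sd}$ and $\operatorname{sd}_*$ for standard deviations under $\Sigma$ and $\Sigma_*$. The next three claims are proved in Appendix A.

**Claim 16.** *There are $f\in\{\cosh,\sinh,\sin\}$ and positive $a_1,\dots,a_p$ with sum $2\ell$, where $\ell<\pi/2$ if $f=\sin$, such that the following holds. After relabeling and changing signs, the correlation of $Z_e$ and $Z_{e+1}$ is*
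$$\rho_e=f(\ell-a_e)/f(\ell),$$
*and $f'(\ell-a_e)\ne0$. Here $Z_{p+1}=Z_1$ if $f=\cosh$, and $Z_{p+1}=-Z_1$ otherwise. At every such point,*
$$\frac{\partial\phi}{\partial\rho_e}=-\frac{f(\ell)}{f'(\ell)s(a_e)},$$
*where $s=\sin$ if $f=\sin$, and $s=\sinh$ otherwise.*

Define the sign $\varsigma$ by $f''=\varsigma f$, and put
$$\tilde\rho_e=\frac{f'(\ell-a_e)}{f'(\ell)},\quad u_e=\frac{\rho_e}{\tilde\rho_e},\quad q_e=1-u_e,\quad \Delta=2-\sum_eq_e,\quad \nu=1-\varsigma\frac{f(\ell)^2}{f'(\ell)^2}.$$
We also regard $\rho,\tilde\rho,u,q$ as functions of $a$. The addition formulas give $|\nu|=f'(\ell)^{-2}$ and
$$\begin{gathered}\tilde\rho^2=\rho^2+\nu(1-\rho^2),\qquad 1-\rho^2=\frac{s(a)s(2\ell-a)}{f(\ell)^2},\\ \rho+\tilde\rho=\frac{s(2\ell-a)}{f(\ell)f'(\ell)},\qquad |q|=\frac{s(a)}{f(\ell)|f'(\ell-a)|}.\end{gathered}\tag{9}$$

A dot denotes the derivative at $\Sigma$ in the direction $ZZ^T-\Sigma$. Thus $\dot\rho_e=Z_eZ_{e+1}-\rho_e(Z_e^2+Z_{e+1}^2)/2$. The form $\xi_e=\dot\rho_e/(1-\rho_e^2)$ has mean zero and variance one under both laws. Define
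$$W=\sum_eX_e\xi_e,\qquad X_e=|\nu(1-\nu)|^{1/2}\,\frac{1-\rho_e^2}{\tilde\rho_e}=\frac{s(a_e)s(2\ell-a_e)}{f(\ell)f'(\ell)f'(\ell-a_e)}.$$

**Claim 17.** *We have $\Delta\ne0$, and one of the following holds.*

*(a) $f=\sin$ and $\Delta\le-1/16$.*

*(b) There is a set $F$ of at most two edges with $\sum_{e\notin F}|q_e|\le C$ and*
$$r:=\sum_{e\notin F}|X_e|\le C\min\{1,|\Delta|^{1/2}\}.$$
*In addition, $|\Delta|\le C$ unless $f=\cosh$.*

**Claim 18.** *With the sign of $\nu(1-\nu)$,*
$$2(T(\Sigma)-2p)=\Delta-2\pm\operatorname{sd}(W)^2/\Delta.\tag{10}$$

The bound $\Sigma\preceq p\Sigma_*$ allows the standard deviation of a quadratic form to grow by a factor $p$. For a form on two edges we can do better.

**Lemma 19.** *If $Q$ is a sum of quadratic forms on two edges, then $\operatorname{sd}(Q)\le C\sqrt p\operatorname{sd}_*(Q)$.*

*Proof.* Let $(U_1,U_2)$ and $(V_1,V_2)$ be the canonical variates of the two edges under $\Sigma_*$, with correlations $k_1,k_2\in[0,1]$. Write $Q=\sum(a_{ij}U_iU_j-b_{ij}V_iV_j)$ with symmetric coefficients. Then
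$$\tfrac12\operatorname{sd}_*(Q)^2=\sum\big[k_ik_j(a_{ij}-b_{ij})^2+(1-k_ik_j)(a_{ij}^2+b_{ij}^2)\big].$$
This controls each $(a_{ij}-b_{ij})^2$ and each $(1-k_i)b_{ij}^2$. On the other hand,
$$Q=\sum\big[(a_{ij}-b_{ij})U_iU_j+b_{ij}(U_i-V_i)U_j+b_{ij}V_i(U_j-V_j)\big].$$
Under $\Sigma$ the variates still have variance one, and $\operatorname{Var}(U_i-V_i)\le2p(1-k_i)$. For centered jointly Gaussian variables, $\operatorname{sd}(UV)\le\sqrt2\operatorname{sd}(U)\operatorname{sd}(V)$. The lemma follows. $\square$

### 6.1 Proof of Theorem 15

Since $T(\Sigma_*)=2p$, applying (10) at $\Sigma_*$ gives
$$\operatorname{sd}_*(W)^2=|\Delta||\Delta-2|,\qquad 2|T(\Sigma)-2p|=\frac{|\operatorname{sd}(W)^2-\operatorname{sd}_*(W)^2|}{|\Delta|}.\tag{11}$$
We first show that $T(\Sigma)\le Cp$.

*Case (b) with $|\Delta|\le C$.* Lemma 19 gives
$$\operatorname{sd}(W)\le r+C\sqrt p\,(\operatorname{sd}_*(W)+r)\le C\sqrt{p|\Delta|},$$
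and we apply (11).

*Case (b) with $f=\cosh$ and $|\Delta|\ge1$.* Here $|u_e|>1$ and $X_e^2=(u_e^2-1)(1-\tilde\rho_e^2)$. Since $X_e$ has the sign of $u_e$, we have $|X_e-u_e|\le2$. So $W'=\sum_Fu_e\xi_e$ differs from $W$ by a form with standard deviation $O(1)$ under both laws. Also $\sum_Fu_e=\Delta+O(1)$.

Under either law the variance of $W'$ is $(\sum_Fu_e)^2-J$, where $J=u_eu_{e'}\operatorname{Var}(\xi_e-\xi_{e'})$ if $F=\{e,e'\}$, and $J=0$ otherwise. By (11), $\operatorname{sd}_*(W')=|\Delta|+O(1)$, so $J=O(|\Delta|)$ under $\Sigma_*$. By Lemma 19, $J=O(p|\Delta|)$ under $\Sigma$. Hence $\operatorname{sd}(W)^2=\Delta^2+O(p|\Delta|)$, and we apply (11).

*Case (a).* Here $\nu>1$ and $\sum q_e=2+|\Delta|\le33|\Delta|$. By (10), it suffices to prove $\operatorname{sd}(W)^2\le Cp\sum q_e$.

Define angles in $(0,\pi)$ by $\rho=\cos\alpha$ and $u=\cos\varphi$. By (9), $\tilde\rho\sin\varphi=\sqrt\nu\sin\alpha$, so $W=-\sqrt{\nu-1}\sum\sin\varphi_e\,\dot\alpha_e$. Put $\epsilon=\sum\alpha_e-\pi$. We have $\operatorname{sd}(\dot\alpha_e)=\sin\alpha_e$ and $\tilde\rho(1-\sin\varphi)\le\tilde\rho u^2\le1$. Therefore
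$$\operatorname{sd}(W)\le\sqrt\nu\operatorname{sd}(\dot\epsilon)+\sum\sin\varphi_e.\tag{12}$$

The number $\epsilon$ is the sum, over $2\le k<p$, of
$$\angle(Z_1,Z_k)+\angle(Z_k,Z_{k+1})-\angle(Z_1,Z_{k+1}).$$
Each term is $2\pi$ times the probability that $Z_k$ differs in sign from both $Z_1$ and $Z_{k+1}$. The direction of a Gaussian vector in $\mathbb R^3$ with covariance $S$ has density proportional to $|S|^{-1/2}(x^TS^{-1}x)^{-3/2}$. So the logarithmic derivative of each term is at most $3\|S^{-1/2}\dot SS^{-1/2}\|_2$ in absolute value. It follows that $\operatorname{sd}(\dot\epsilon)\le C\epsilon$.

For fixed $\ell$, we have $da=\sin\ell\,\sin\varphi\,d\alpha$ and $\cot\alpha=\sqrt\nu\cot\varphi$. Since $2\ell/\sin\ell\le\pi$,
$$\epsilon\le\sum_e\int_0^{\alpha_e}(1-\sin\varphi)\,d\alpha\le\sum_e\int_0^{\varphi_e}\frac{\sqrt\nu\cos^2\varphi\,d\varphi}{\nu\cos^2\varphi+\sin^2\varphi}\le\frac1{\sqrt\nu}\sum_e\varphi_e.$$
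Finally $\varphi_e\le C\sqrt{q_e}$. Now (12) and the Cauchy–Schwarz inequality finish this case. Thus $\tau\le Cp$.

To bound $\gamma$, let $\pm B\preceq\Sigma$ and put $\Sigma_\pm=(\Sigma\pm B)/4$. There is $\Lambda\succeq0$ of rank at most three that agrees with $\Sigma_+$ on the diagonal and the edges. To construct it, triangulate the cycle and glue realizations of the triangles in $\mathbb R^3$, as in [LV14].

The matrix $\Sigma'=\Sigma-\Sigma_++\Lambda$ is positive definite, dominates $\Lambda$, and has the same fit as $\Sigma$. By (4), $\|\Sigma_+\|_\Sigma^2=\|\Lambda\|_{\Sigma'}^2\le3\tau$. The same holds for $\Sigma_-$. Since $B=2(\Sigma_+-\Sigma_-)$, we get $\gamma\le48\tau$. $\square$

## 7 Proofs of the Main Theorems

*Proof of Theorem 1.* The sizes of the atoms sum to at most $3p$. Lemma 5 and Theorem 15 give $\tau,\gamma\le Cd(G)$. Theorem 9 gives $\tau\ge\kappa\ge cd(G)$. Apply Theorem 6 with $h=n^{-1/(2\beta+1)}$. $\square$

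*Proof of Theorem 2.* Any $H\subseteq G$ is obtained by gluing its intersections with the blocks of $G$ along at most one vertex at a time. A piece with $q$ vertices has $\tau,\gamma\le q^2$. If it is outerplanar, its atoms are cycles, edges and vertices, so $\tau,\gamma\le Cq$. Hence $\tau(H),\gamma(H)\le Cd^*(G)$, and Theorem 6 gives the upper bounds.

For the lower bounds, consider a block that is not outerplanar and has $q\ge5$ vertices. Delete edges until it is minimally 2-connected, and hence chordless. If the result is not a cycle, keep it.

If it is a cycle, two edges of the block are crossing chords of it. Their ends cut the cycle into four arcs. Keep the two chords, and remove the arc opposite the longest one. What remains consists of three paths with common ends, each with an interior vertex. It is chordless, 2-connected and not a cycle, and it has at least $q/4$ vertices.

Let $H$ consist of these subgraphs and isolated vertices. Blocks with $q\le4$ contribute $O(p)$ to $d^*(G)$, so $d(H)\ge cd^*(G)$. Apply Theorem 1. $\square$

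*Proof of Theorem 3.* For $K_p$ we have $\tau\asymp p^2$ and $\gamma=p$. Apply Theorem 6 with $h=(p/n)^{1/(2\beta+1)}$. The iid statement follows from $\tau(G)\le p^2$. $\square$

## 8 Examples

### 8.1 One Missing Edge and One Moving Variance

The limits in Lemma 10 are not essential to the phenomenon. Let $G=K_{2,m+2}$, with $a,b$ on the small side. Let $Z_a,Z_b,R_1,\dots,R_m$ be standard normal and $U_1,U_2\sim N(0,2/m)$, all independent. Put
$$Z_j=Z_a+Z_b+R_j,\qquad Z_{c_i}=Z_a-Z_b+U_i.$$
The term $Z_aZ_b$ cancels in the inverse covariance $\Theta$, so $\Theta\in\mathcal L_G$.

Let $\Sigma$ have the same variances and edge covariances, with $\sigma_{ab}=-1/4$ and with the other variables independent given $(Z_a,Z_b)$. Their conditional variances are $1/3$ and $2/5+2/m$. Thus $\Theta_*(\Sigma)=\Theta$, and $G$ omits just one true edge.

For $x=\sqrt{2/5}\,e_{c_1}$ we have $xx^T\preceq\Sigma$. Testing (3) with $U_1^2-U_2^2$ gives $\|xx^T\|_\Sigma\ge m/8$. Lemma 8 then gives the lower bound $c\min\{1,p^2r_n\}$, using paths on which only $\operatorname{Var}Z_{c_1}$ moves.

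These paths have bounded entries and derivatives. Their oracles have trace $O(p)$, by Lemma 7. They also have $\ell_1$ norm $O(p)$, because $\sum_j\theta_{aj}^2/\theta_{jj}\le\theta_{aa}$, with the sum over the neighbors of $a$, and likewise for $b$. So for $\beta=2$, uniform persistence over $\{\Theta\in\mathcal L_G:|\Theta|_1\le L_n\}$ with $L_n=Cp$ requires $L_n=o(n^{2/5})$. The exponent that [ZLW08] note for local linear smoothing cannot be improved by knowing the graph.

### 8.2 Random Graphs

Let $G$ be an Erdős–Rényi graph with edge probability $\lambda/p$, for fixed $\lambda$. With probability tending to one, and with constants depending on $\lambda$,
$$M_n(G)\asymp\min\{1,p\,r_n\}\ \ \text{if }\lambda<1,\qquad M_n(G)\asymp\min\{1,p^2r_n\}\ \ \text{if }\lambda>1.$$

For $\lambda<1$ every component has at most one cycle, so Theorem 1 applies. For $\lambda>1$, set aside a small fraction of the vertices. The rest form a supercritical random graph, which contains an induced path of length at least $cp$ [Sue92].

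Each reserved vertex independently, with probability bounded below, has neighbors in both outer thirds of this path and none in the middle third. The first two such vertices are nonadjacent with probability tending to one. Deleting all other vertices and contracting the outer thirds gives a graph $H^+$. Hence $\kappa\ge cp^2$ by Lemmas 10 and 12, and Theorem 6 applies.

## 9 Conclusions and Extensions

The number of edges does not determine how hard a graph is to fit when the truth is arbitrary. Outerplanar graphs are as easy as the empty graph. Every large block that is not outerplanar contains a sparse subgraph that is harder to follow over time than the complete graph on the same vertices.

Some questions remain. For a single graph whose atoms have chords, Theorem 6 reduces the iid rate to $\tau(G)$, but we have no combinatorial formula for it. Powers of cycles are a natural next case. We have also assumed independent Gaussian observations, and we have not studied excess risks larger than one.

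## References

[BDG24] D. Bernstein, S. Dewar, S. Gortler, A. Nixon, M. Sitharam and L. Theran. Maximum likelihood thresholds via graph rigidity. *Ann. Appl. Probab.*, 2024.

[BGPV21] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.

[Bha07] R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.

[Con82] R. Connelly. Rigidity and energy. *Invent. Math.*, 1982.

[Dem72] A. Dempster. Covariance selection. *Biometrics*, 1972.

[Dir67] G. Dirac. Minimally 2-connected graphs. *J. Reine Angew. Math.*, 1967.

[DMR20] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.

[GL95] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[GR04] E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 2004.

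[Lei93] H.-G. Leimer. Optimal decomposition by clique separators. *Discrete Math.*, 1993.

[LKL18] J. Lu, M. Kolar and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *JMLR*, 2018.

[LV14] M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.*, 2014.

[OB21] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*, 2021.

[Plu68] M. Plummer. On minimal blocks. *Trans. Amer. Math. Soc.*, 1968.

[Sue92] W. C. S. Suen. On large induced trees and long induced paths in sparse random graphs. *J. Combin. Theory Ser. B*, 1992.

[Tak76] K. Takeuchi. Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku*, 1976.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

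[Tut63] W. Tutte. How to draw a graph. *Proc. London Math. Soc.*, 1963.

[ZLW08] S. Zhou, J. Lafferty and L. Wasserman. Time varying undirected graphs. *COLT*, 2008. arXiv:0802.2758.

## A Proofs for the Cycle

### A.1 Proof of Claim 16

Label the cycle so that $|\sigma_{p1}|$ is the strictly smallest absolute edge correlation. Change signs so that $\rho_e>0$ for $e<p$. Put $K(a)=f(\ell-a)/f(\ell)$. Solve $K(a_e)=\rho_e$ with $a_e\in(0,\ell]$, and let $L=\sum_{e<p}a_e$. We need $L<2\ell$ and $K(L)=\sigma_{p1}$. For both hyperbolic choices of $f$, as $\ell\to\infty$ the sum $L$ stays bounded and $K(L)\to\prod_{e<p}\rho_e$.

If $\sigma_{p1}$ exceeds this product, take $f=\cosh$. Decrease $\ell$ until either $L=2\ell$ or $1/\cosh\ell=\min_{e<p}\rho_e$. In both cases $K(L)>\sigma_{p1}$.

Otherwise take $f=\sinh$ and decrease $\ell$ to zero. Continue with $f=\sin$, increasing $\ell$ from zero. Both $L/\ell$ and $K(L)$ are continuous at the junction. Stop when $L=2\ell$, where $K(L)=-1$, or when $\ell=\pi/2$. In the latter case $K(L)=\cos\sum_{e<p}\arccos\rho_e<\sigma_{p1}$, by the triangle inequality for angles.

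The intermediate value theorem gives a solution. The solutions at the junction, or with some $a_e=\ell$, account for a null set of correlations.

The kernel $K(|x-y|)f(\ell)/(2f'(\ell))$ is the Green function of the positive operator $-d^2/dx^2+\varsigma$ on $[0,2\ell]$. The boundary conditions are periodic for $\cosh$ and antiperiodic otherwise. Restrict the kernel to points with spacings $a_e$. The inverse of this matrix is the minimal energy of an interpolant, which is a sum over arcs with cross terms $-2Z_eZ_{e+1}/s(a_e)$. By (2), the restriction of $K$ is $\Sigma_*$. The formula for the derivative follows from $\nabla\phi=\Theta_*$. $\square$

### A.2 Proof of Claim 17

We have $q(a)+q(2\ell-a)=2$. If $b_1+b_2+b_3=2\ell$, the addition formulas give
$$\Delta_3(b_1,b_2,b_3):=2-\sum q(b_i)=\frac{\varsigma\prod s(b_i)}{f(\ell)\prod f'(\ell-b_i)}.$$
So merging two lengths $a,a'$ subtracts $\Delta_3(a,a',2\ell-a-a')$ from $\Delta$.

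Merge the two smallest lengths repeatedly, until three remain, $b_1\ge b_2\ge b_3$. All the terms $\Delta_3$ are positive for $\sinh$. They are all negative for $\sin$, and for $\cosh$ when some $a_e>\ell$. In these cases $|\Delta|\ge|\Delta_3(b_1,b_2,b_3)|>0$. In the remaining case every $u_e>1$, so $\Delta>2$.

Let $F$ consist of those among $b_1,b_2$ that are unmerged edges. Each part in a merge has length at most $b_3$. So the edges outside $F$ fall into at most five groups, each of total length at most $b_3\le2\ell/3$.

*The case $f=\sinh$.* Here $q_e>0$ and $0<\Delta<2$, so $\sum q_e<2$. We have $\sinh(2\ell-a)\le e^{-a}\sinh2\ell$ and $\cosh(\ell-a)\ge e^{-a}\cosh\ell$. Hence $X_e\le2\sinh a_e/\cosh\ell$. Since $\sinh$ is superadditive, $r\le10\sinh b_3/\cosh\ell$.

Also $\cosh(\ell-b_2)\cosh(\ell-b_3)\le\cosh b_1$ and $\tanh b_1\ge\frac23\tanh\ell$. Therefore $\Delta\ge\frac23\sinh^2b_3/\cosh^2\ell$, and (b) holds.

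*The case $f=\cosh$.* For $e\notin F$ we have $\tanh(\ell-a_e)\ge\frac13\tanh\ell$. The preceding bound then gives $r\le30\sinh b_3/\sinh\ell\le30$. By (9),
$$\sum_{e\notin F}|q_e|\le\frac{5\sinh(2\ell/3)}{\cosh\ell\,\sinh(\ell/3)}\le10.$$
If $\Delta>2$, (b) follows. Otherwise use
$$\sinh(\ell-b_2)\sinh(\ell-b_3)\le\sinh^2(b_1/2)\le\tfrac12\sinh b_1\tanh\ell$$
to obtain $|\Delta|\ge2\sinh^2b_3/\sinh^2\ell$. Again (b) holds.

*The case $f=\sin$.* Here $q$ increases from $0$ to $2$, and $-\Delta\ge\sin^2\ell\prod q(b_i)$. Put $\eta=\pi/2-\ell$. If $b_3>\eta$, then $\ell>3\pi/10$ and $q(b_i)\ge q(\eta)\ge1/2$. This gives (a).

Suppose $b_3\le\eta$. For $a\le b_3$ we have $q(a)\asymp a/(\sin\ell\cos\ell)$, so $\sum_{e\notin F}q_e\le Cq(b_3)\le C$. In particular $|\Delta|\le C$. For such $a$ we also have
$$\sin(2\ell-a)\le\min\{2\ell,3\eta\}\le C\sin\ell\cos\ell.$$
Since $X_e=q_e\sin(2\ell-a_e)/\cos\ell$, this gives $r\le Cq(b_3)\sin\ell$. Finally $q(b_1)\ge q(2\ell/3)\ge2/3$, so $|\Delta|\ge\frac23q(b_3)^2\sin^2\ell$. This gives (b). $\square$

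### A.3 Proof of Claim 18

Let $k=f(\ell)/f'(\ell)$. Differentiating $f(\ell-a_e)=\rho_ef(\ell)$ gives
$$d(\ell-a_e)=k\,d\rho_e/\tilde\rho_e+u_e\,d\ell.$$
Summing, $-\Delta\,d\ell=k\sum d\rho_e/\tilde\rho_e$. As $\Delta\ne0$, the $a_e$ are local coordinates for the edge correlations. Since $dk=\nu\,d\ell$,
$$d\nu=\frac{2\nu(1-\nu)}{\Delta}\sum_e\frac{d\rho_e}{\tilde\rho_e}.$$

Write $\rho_e=\cos\alpha_e$ and $\phi=\sum\log\sigma_{ii}+\psi(\alpha)$. By Claim 16 and (9), $\partial\psi/\partial\alpha_e=\cot\alpha_e+v_e$, where $v_e=\tilde\rho_e/\sin\alpha_e$ satisfies $v_e^2=\cot^2\alpha_e+\nu$. Differentiating once more,
$$-\nabla^2\psi[\dot\alpha,\dot\alpha]=\sum_e(1+u_e)\xi_e^2+\frac{\nu(1-\nu)}{\Delta}\Big(\sum_e\frac{\dot\rho_e}{\tilde\rho_e}\Big)^2.$$

Let $\mathcal D$ be half the expected second derivative in the direction $ZZ^T-\Sigma$, so that $T=-\mathcal D\phi$. Gaussian fourth moments give $\mathcal D\log\sigma_{ii}=-1$ and $\mathcal D\rho_e=-\rho_e(1-\rho_e^2)/2$. Since $\mathbf E\dot\rho_e^2=(1-\rho_e^2)^2$, the chain rule gives $\mathcal D\alpha_e=0$. Hence
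$$T=p-\tfrac12\mathbf E\nabla^2\psi[\dot\alpha,\dot\alpha].$$
Substituting $\sum(1+u_e)=2p+\Delta-2$ proves (10). $\square$
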